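\documentclass[12pt,british]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{babel}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lra}{\leftrightarrow}

\begin{document}
\title{When Does Connectivity Inform Voters?\\
Exact Conditions and a Sharp Bound for Known Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voters spend effort searching for a fact, and whoever finds it informs everyone she is connected to. In the model of \citet{ginzburg}, where voters do not know their network positions, I give a necessary and sufficient condition for connectivity never to lower the share of informed voters. It requires neither concavity, nor smoothness, nor interior effort. With uniform preferences the condition holds however hard the fact is to find. I then let voters know their positions in an arbitrary finite network whose links fail independently. If all voters satisfy the condition, strengthening links leaves each of them at least a fraction $m$ of her chance of being informed, where $m$ is the lowest such chance among those who were searching. This bound is sharp, and it is equivalent to the recently proved Kozma--Nitzan inequality.
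\end{abstract}

\section{Introduction}

A voter who can count on her friends to check a claim has less reason to check it herself. A better connected society therefore spreads each discovery further, but may make fewer discoveries. When does it end up knowing less, and how much less can it know?

\citet[Proposition 1]{ginzburg} answers the first question in terms of a function $h$, the hazard rate of discovery divided by the marginal cost of effort. Connectivity raises the share of informed voters if $h$ is decreasing, which describes easy facts, and lowers it if $h$ is increasing, which describes hard ones. The result assumes a smooth search technology with diminishing returns, a monotone $h$, and an equilibrium in which everyone searches. It also assumes that all voters hold the same beliefs about their place in the network. This paper studies what happens without these assumptions.

The first result is a necessary and sufficient condition, in Ginzburg's network setting, for connectivity never to lower the informed share. It covers non-concave and discontinuous technologies, as well as voters who do not search. For a smooth technology, the condition holds for every electorate exactly when $h$ is decreasing on the relevant range of efforts. It holds for every technology exactly when $F(v)/v$ is decreasing, where $F$ is the distribution of the value of information. The latter case includes uniformly distributed preferences. In such an electorate, connectivity does no harm even when the fact is hard.

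The second result concerns hard facts in other electorates. With diminishing returns and a log-concavity assumption on values, the informed share can fall and then rise with connectivity, but never the reverse. With a regular technology and no mass point at the highest value, further connections do no harm once the network is sufficiently well connected.

The remaining results allow any finite network whose links fail independently. Voters know the network and may differ in preferences and skills. Here monotonicity fails even for easy facts: with identical voters, strengthening links can take the informed share from almost one to almost zero. What survives is a guarantee for each voter. If all voters satisfy the condition of the first result, and everyone who searches is initially informed with probability at least $m$, then every voter keeps at least a fraction $m$ of her probability of being informed. The factor $m$ cannot be improved. A variant holds for arbitrary technologies.

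The paper adds to the literature on free riding in networks. That links can be harmful is known from \citet{bk}, \citet{py} and \citet{bm}, among others. \citet{mp} study experimentation with a random number of contacts and summarise the network by a generating function, as I do in the first part. Relative to these papers, the contribution is an exact condition for the absence of harm, and a tight bound on the harm that does not depend on the size or shape of the network.

A second related literature studies the volunteer's dilemma \citep{diekmann} with private information \citep{weesie,xu,johnson,bergstrom,bp}. The idea that the effect of group size depends on the distribution of types comes from there, and I claim no novelty for the case of binary effort. Section \ref{sec:vd} explains how an arbitrary technology reduces to that case.

Finally, the guarantee uses a percolation inequality conjectured by \citet{kn}. It was established in 2026 by an AI-generated proof formalised in Lean \citep{leder}, and written proofs are given in the preprints of \citet{br} and \citet{gouere}. I take that inequality as given. I also show that the guarantee implies it, so any proof of the guarantee must prove the inequality as well.

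\section{Model}

Preferences are those of \citet{ginzburg}. A state $\theta\in\{0,1\}$ equals one with probability $\mu\in(0,1)$. A voter of type $\lambda\in[0,1]$ earns $\theta-\lambda$ by supporting the government and zero by opposing it. Knowing the state is thus worth
\[
v=\mu(1-\lambda)-\max\{\mu-\lambda,0\}\in[0,\bar v],\qquad \bar v:=\mu(1-\mu).
\]
Types are private and independent. Let $F$ be the cdf of $v$. Any cdf on $[0,\bar v]$ can arise, and $F$ is uniform if $\lambda$ is.

Effort $x\ge0$ costs $c(x)$ and reveals the state with probability $\psi(x)$, independently across voters. Throughout, ``increasing'' and ``decreasing'' are meant weakly. A \emph{technology} is a pair $(c,\psi)$ in which $c$ is continuous, strictly increasing and unbounded with $c(0)=0$, and $\psi$ is increasing and right-continuous with $\psi(0)<1$. These assumptions ensure that optimal efforts exist. A technology is \emph{smooth} if $c$ and $\psi$ have continuous positive derivatives on $(0,\infty)$. In that case, let
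\[
h(x):=\frac{\psi'(x)}{c'(x)\,[1-\psi(x)]}.
\]
A voter learns the state if it is found by her or by someone connected to her, directly or indirectly. I consider two descriptions of these connections.

In an \emph{anonymous network}, which is Ginzburg's setting, all voters share a technology and a cdf $F$. Each is connected to $n$ randomly drawn others with probability $p_n$, and does not observe $n$. The support of $p$ may be infinite. Let $g(s):=\sum_{n\ge0}p_ns^n$. Say that $\tilde p$ is \emph{more connected} than $p$ if $\tilde g\le g$ on $[0,1]$.

In a \emph{known network} there are finitely many voters, and voter $i$ has her own technology and cdf $F_i$. The undirected link between $i$ and $j$ works with probability $r_{ij}\in[0,1]$, independently of everything else. The probabilities $r$ are common knowledge, but effort is chosen before links are realised. The \emph{cluster} $C_i$ consists of $i$ and all voters joined to her by a path of working links. A network $\tilde r$ is more connected than $r$ if $\tilde r_{ij}\ge r_{ij}$ for all $i,j$.

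\paragraph{Discussion of modelling choices.}
Since $s^n$ is decreasing and convex in $n$, the order on anonymous networks includes first-order stochastic dominance, and also mean-preserving contractions.

Zero effort is allowed because it is hard to rule out. If $h$ is increasing, then $\psi'/c'$ is bounded near zero. Voters with sufficiently extreme preferences then do not search in any network, and they can only gain from hearing more from others. Assuming interior effort leaves these voters out.

\section{Analysis}

\subsection{Equilibrium}

Let $Q$ be the probability that a voter hears nothing from others. Her \emph{stake} is $y=vQ$, and she chooses $x$ to minimise
\begin{equation}\label{eq:obj}
y\,[1-\psi(x)]+c(x).
\end{equation}
Let $\sigma^-(y)$ and $\sigma^+(y)$ be the smallest and largest failure probabilities $1-\psi(x)$ among the minimisers. Let $\bar x$ be the largest minimiser at $y=\bar v$. Allowing for mixing, the ex ante failure probabilities consistent with optimal search form the interval
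\[
S(Q):=\left[\int\sigma^-(vQ)\,dF(v),\ \int\sigma^+(vQ)\,dF(v)\right].
\]
When this interval is a single point, I treat $S(Q)$ as a number.

A (symmetric) equilibrium of an anonymous network is a pair $(Q,s)$ with $s\in S(Q)$ and $Q=g(s)$. The informed share is $\pi=1-Qs$. An equilibrium of a known network is a profile $(s_i)$ with
\[
s_i\in S_i(Q_i),\qquad Q_i=\E\prod_{j\in C_i\setminus\{i\}}s_j .
\]
Voter $i$ is then informed with ex ante probability $\pi_i=1-Q_is_i$. Tildes will mark quantities in the more connected network.

\begin{lem}\label{lem:eq}
The correspondence $S$ has a closed graph, and $s\ge s'$ whenever $Q<Q'$, $s\in S(Q)$ and $s'\in S(Q')$. Both kinds of network have an equilibrium. In an anonymous network $Q$ is unique, $s$ is unique if $p_0<1$, and greater connectivity implies $\tilde Q\le Q$.
\end{lem}

Thus, in an anonymous network, connectivity makes a voter more likely to hear from others and less likely to succeed herself. The question is what happens to the product $Qs$.

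\subsection{Effect of connectivity}

Consider the following condition on the technology and $F$:
\begin{equation}\tag{M}\label{M}
Qs\le Q's'\quad\text{whenever }0\le Q<Q'\le1,\ s\in S(Q),\ s'\in S(Q').
\end{equation}
It says that information from others crowds out own search at most one for one. Say that \emph{connectivity never hurts} if $\tilde\pi\ge\pi$ for every $p$, every more connected $\tilde p$, and all equilibria of the two networks.

\begin{prop}\label{prop:main}
Consider anonymous networks.
\begin{enumerate}
\item[(a)] Connectivity never hurts if and only if \eqref{M} holds. The condition remains necessary if one compares only finitely supported distributions ordered by first-order stochastic dominance.
\item[(b)] Fix a smooth technology. Connectivity never hurts, whatever $F$ is, if and only if $h$ is decreasing on $(0,\bar x]$.
\item[(c)] Fix $F$. Connectivity never hurts, whatever the technology is, if and only if $F(v)/v$ is decreasing on $(0,\bar v]$.
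\end{enumerate}
\end{prop}

Part (b) extends Ginzburg's result for easy facts to corner solutions and a wider class of network changes, and adds its converse. Part (c) shows that his conclusion for hard facts can be reversed when some voters do not search. The intuition is clearest for uniform $F$, where a change of variables gives
\begin{equation}\label{eq:unif}
1-\pi=QS(Q)=\frac1{\bar v}\int_0^{\bar vQ}\sigma^+(y)\,dy .
\end{equation}
A fall in $Q$ makes each voter search as a more partisan voter did before. This only shortens the range of integration, so the sign of the effect does not depend on the technology.

The gain is strict if $QS(Q)$ is strictly increasing, $0<s<1$, and $\tilde g<g$ on $(0,1)$, because $\tilde Q=Q$ would give $\tilde g(s)=g(s)$. The first of these requirements holds if $h$ is strictly decreasing, by the proof of (b). By \eqref{eq:unif}, it also holds for every smooth technology if $F$ is uniform.

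\subsection{Effect of connectivity on hard facts}

If $h$ is increasing and everyone searches, connectivity hurts, as Ginzburg shows. The next result follows the informed share beyond the point at which voters begin to drop out.

\begin{prop}\label{prop:hard}
Consider anonymous networks and a smooth technology with $\psi'/c'$ strictly decreasing.
\begin{enumerate}
\item[(a)] Suppose $h$ is increasing, or first decreasing and then increasing, and $\log v$ has a log-concave density. Then there is $Q^*\in[0,1]$, independent of the network, such that greater connectivity gives $\tilde\pi\le\pi$ if $\tilde Q\ge Q^*$, and $\tilde\pi\ge\pi$ if $Q\le Q^*$.
\item[(b)] Suppose $c$ and $\psi$ are twice continuously differentiable with $c'>0$, $\psi'>0$ and $(\psi'/c')'<0$ on $[0,\infty)$. Suppose also that $F$ has no atom at the top $v^*$ of its support, and $v^*\psi'(0)>c'(0)$. Then, for any shape of $h$, there are $N$ and $\varepsilon>0$ such that $\tilde\pi\ge\pi$ whenever $\sum_{n<N}p_n\le\varepsilon$ and $\tilde p$ is more connected than $p$.
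\end{enumerate}
\end{prop}

Since $Q$ falls with connectivity, part (a) says that the informed share is U-shaped, although either arm may be absent. Its assumption on values holds, for instance, if $v$ is uniform on any interval. The intuition for (b) is that in a well connected network few voters still search. Only they can reduce their effort, whereas everyone benefits from a lower $Q$.

\subsection{Effect of connectivity in known networks}

When voters know their positions, one voter's new link can lead her to abandon a search on which others depend. The next result limits the damage. Call $j$ \emph{active} if she searches with positive probability, that is, if $s_j<1-\psi_j(0)$. A minimum over an empty set equals one.

\begin{prop}\label{prop:net}
Take any known network $r$, any more connected $\tilde r$, and any equilibrium of each.
\begin{enumerate}
\item[(a)] Suppose every voter satisfies \eqref{M}. Then all equilibria of a given network yield the same $(\pi_i)$. Moreover, for every voter $i$,
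\begin{equation}\label{eq:bound}
\tilde\pi_i\ge m\,\pi_i,\qquad m:=\min\{\pi_j: j\text{ is active under }r\}.
\end{equation}
\item[(b)] For arbitrary technologies and preferences, \eqref{eq:bound} holds with $m$ replaced by $\min\{1-Q_j:j\text{ is active under }r\}$.
\end{enumerate}
\end{prop}

In particular, under \eqref{M}, if everyone is informed with probability at least $1-\varepsilon$, then everyone is informed with probability at least $(1-\varepsilon)^2$ in every more connected network.

Intuitively, a voter cuts her effort only if she is at least as well informed as before. So if $i$ used to reach someone who found the fact, she now reaches either someone who finds it or someone who is likely to know it. The difficulty is that the identity of this person is random, and is correlated with whether she knows. This is resolved by the Kozma--Nitzan inequality (\citealp[Theorem 1]{gouere}; \citealp[Theorem 1 and the display after it]{br}). It states that in a finite graph whose edges are open independently, with arbitrary probabilities,
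\begin{equation}\tag{KN}\label{KN}
\Pr(o\lra b)\ \ge\ \Pr(o\lra A)\,\min_{a\in A}\Pr(a\lra b)
\end{equation}
for all vertices $o,b$ and every nonempty vertex set $A$. Here $\lra$ denotes connection by an open path, and $o\lra A$ means that $o\lra a$ for some $a\in A$.

To see that the bound is the best possible, say that a voter has \emph{threshold} $q\in(0,1)$ if she satisfies \eqref{M}, and $S(Q)=1$ exactly when $Q\le q$. An example is
\begin{equation}\label{eq:ex}
\psi(x)=1-e^{-x},\quad c(x)=q\bar vx,\quad v=\bar v,\qquad\text{so that }S(Q)=\min\{1,q/Q\}.
\end{equation}
Adding $x^2$ to the cost preserves the threshold and makes $h$ strictly decreasing.

\begin{prop}\label{prop:tight}
Consider known networks in which every voter satisfies \eqref{M}.
\begin{enumerate}
\item[(a)] Fix any technology and $F$ with threshold $q$, and any $\varepsilon>0$. There is a star network of such voters in which strengthening links takes the average of $\pi_i$ from above $1-\varepsilon$ to at most $1-q$.
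\item[(b)] For all $\alpha\in(0,1]$ and $\beta\in(0,1)$ there is a sequence of pairs of star networks $r\le\tilde r$, each with a voter $i$, along which $\pi_i\to\alpha$, $m\to\beta$ and $\tilde\pi_i\to\alpha\beta$.
\item[(c)] Fix $r$. We have $\tilde\pi_i\ge\pi_i$ for all $i$, all $\tilde r\ge r$ and all voters satisfying \eqref{M} if and only if the partition into clusters under $r$ is deterministic.
\item[(d)] The validity of \eqref{eq:bound} for all such networks implies \eqref{KN}.
\end{enumerate}
\end{prop}

The star in (a) has a hub with many followers and many weakly attached outsiders. The outsiders cannot rely on the hub, so they search, and between them they almost certainly inform it. Once their links become reliable, they free ride.

\section{Discussion}

\subsection{Interpretation of Results}

Whether connectivity helps depends on the electorate as well as on the fact. Suppose $\lambda$ has a density $f_\lambda$ that is decreasing below $\mu$ and increasing above it, so that extreme preferences are at least as common as moderate ones. The density of $v$ is $f_\lambda(v/(1-\mu))/(1-\mu)+f_\lambda(1-v/\mu)/\mu$, which is decreasing. Hence $F(v)/v$ is decreasing, and connectivity never hurts in anonymous networks.

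Condition \eqref{M} also settles cases with a non-monotone hazard rate. Let $\psi(x)=\min\{x,1\}$ and $c(x)=\kappa x^2/2$, with $\kappa\ge\bar v$. Effort equals $vQ/\kappa$, so $QS(Q)=Q-Q^2\E[v]/\kappa$. Connectivity therefore never hurts if and only if $\E[v]\le\kappa/2$.

\subsection{Relaxing Assumptions on the Network}

The sufficiency of \eqref{M} extends to voters who know how many direct contacts they have, as in \citet{ggjvy}. Suppose that each voter regards the network as a branching tree, in which other voters' degrees are drawn independently from a fixed law and each link works independently with probability $\rho$. Let $s_d$ be the failure probability of a voter of degree $d$, and let $\xi$ be the probability that no news arrives through a given link. Then $\xi$ is decreasing in $\rho$ and increasing in each $s_d$, and equilibrium requires $s_d\in S(\xi^d)$. If $\tilde\rho\ge\rho$ and $\tilde\xi>\xi$, Lemma \ref{lem:eq} gives $\tilde s_d\le s_d$ for all $d\ge1$, and hence $\tilde\xi\le\xi$, a contradiction. So $\tilde\xi\le\xi$, and under \eqref{M} voters of every degree are weakly better informed.

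Independence of links, on the other hand, cannot be dropped from Proposition \ref{prop:net}(a). Take $n\ge2/q$ searchers as in \eqref{eq:ex}. Add two voters with $v=0$: a listener with $\psi(0)=0$, and an expert with $\psi(0)=1-q/2$. At first, the only link joins the listener to one uniformly chosen searcher $J$. The listener and each searcher are informed with probability $1-q$. Now also link every searcher other than $J$ to the expert. Each searcher has $\tilde Q_j\le1/n+q/2\le q$ and stops searching. The listener is then never informed, although $m=1-q$ can be close to one.

\subsection{The Volunteer's Dilemma}\label{sec:vd}

In a volunteer's dilemma with cost $b$, a player abstains if $vQ<b$ and volunteers if $vQ>b$. Ignoring ties, the good is not provided with probability $QF(b/Q)$. The proof of Proposition \ref{prop:main}(c) shows that a voter with any technology fails as often as a volunteer with a suitable random cost, whose law depends on neither $v$ nor $Q$. Hence an electorate in which connectivity is harmless in every volunteer's dilemma is one in which it is harmless in every search problem of this model.

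\section*{Appendix}

The proofs rely on some properties of the individual search problem. Let $X(y)$ be the set of minimisers of \eqref{eq:obj}.

\begin{lem}\label{lem:br}
The set $X(y)$ is nonempty, and $X(0)=\{0\}$. Furthermore:
\begin{enumerate}
\item[(i)] If $y_k\to y$ and $x_k\in X(y_k)$, then along a subsequence $x_k\to x\in X(y)$ and $\psi(x_k)\to\psi(x)$.
\item[(ii)] If $y<y'$, $x\in X(y)$ and $x'\in X(y')$, then $x\le x'$.
\item[(iii)] If the technology is smooth and $0<x\in X(y)$, then $y[1-\psi(x)]=1/h(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
As $\psi$ is upper semicontinuous and $c$ is unbounded, \eqref{eq:obj} is lower semicontinuous and coercive in $x$. So its minimum $L(y)$ is attained. Clearly $X(0)=\{0\}$, and $L$ is 1-Lipschitz.

(i) Since $c(x_k)\le L(y_k)\le y_k$, along a subsequence $x_k\to x$ and $\psi(x_k)\to\ell\le\psi(x)$. Then
\[
L(y)=y(1-\ell)+c(x)\ge y[1-\psi(x)]+c(x)\ge L(y).
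\]
Hence $x\in X(y)$, and $\ell=\psi(x)$ if $y>0$. If $y=0$, then $x=0$, and $\ell=\psi(0)$ by right-continuity.

(ii) Optimality gives $y[\psi(x')-\psi(x)]\le c(x')-c(x)\le y'[\psi(x')-\psi(x)]$. So $\psi(x')\ge\psi(x)$, and then $c(x')\ge c(x)$.

(iii) This rearranges the first-order condition $y\psi'(x)=c'(x)$, as in equation (2) of \citet{ginzburg}.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:eq}.}

By Lemma \ref{lem:br}(i), $\sigma^+$ and $\sigma^-$ are attained, and are respectively upper and lower semicontinuous. By Fatou's lemma the endpoints of $S$ inherit this semicontinuity, so $S$ has a closed graph. Lemma \ref{lem:br}(ii) gives $\sigma^-(y)\ge\sigma^+(y')$ for $y<y'$. Together with $\sigma^-(0)=\sigma^+(0)$, this yields the monotonicity of $S$. Since $g$ and each $Q_i$ are continuous in the failure probabilities, Kakutani's theorem gives existence.

Let $\tilde g\le g$, and suppose $\tilde Q>Q$. Then $\tilde s\le s$, so $\tilde Q=\tilde g(\tilde s)\le g(s)=Q$, a contradiction. Taking $\tilde g=g$ shows that $Q$ is unique. If $p_0<1$, then $g$ is strictly increasing, so $s$ is unique too.\qed

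\subsection*{Proof of Proposition \ref{prop:main}.}

\emph{A consequence of \eqref{M}.} Suppose \eqref{M} holds. Take $Q'>0$ and $s',s''\in S(Q')$. For $Q<Q'$ and $s\in S(Q)$ we have $Qs''\le Qs\le Q's'$. Letting $Q\uparrow Q'$ gives $s''\le s'$. As $S(0)=\{1-\psi(0)\}$, it follows that $S$ is single-valued, hence continuous, and that $QS(Q)$ is increasing. Since $S$ is positive near zero, it is then positive everywhere. These facts are used below without further mention.

\medskip\noindent\emph{Part (a).} Under \eqref{M}, $\tilde Q\le Q$ gives $1-\tilde\pi=\tilde QS(\tilde Q)\le QS(Q)=1-\pi$.

Conversely, suppose $Qs>Q's'$ with $Q<Q'$, $s\in S(Q)$ and $s'\in S(Q')$. Then $Q>0$ and $s>s'$. Choose $t\in(s',s)$ with $Qt>Q's'$. The subsets of $[Q,Q']$ on which $\max S\ge t$ and on which $\min S\le t$ are closed, nonempty, and cover the interval. They therefore meet, so $t\in S(q)$ for some $q\in[Q,Q']$. As $t<1$ and $q>0$, there is $N\ge1$ with $t^N\le q$. Define
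\[
p_N=\frac{1-Q'}{1-(s')^N},\qquad \tilde p_N=\frac{1-q}{1-t^N},
\]
and put the remaining mass on zero. Then $0\le p_N\le\tilde p_N\le1$, so $\tilde p$ first-order stochastically dominates $p$. Also $g(s')=Q'$ and $\tilde g(t)=q$. Hence $(Q',s')$ and $(q,t)$ are equilibria, and $\tilde\pi=1-qt<1-Q's'=\pi$.

\medskip\noindent\emph{Part (b).} Suppose $h$ is decreasing on $(0,\bar x]$. Take $0\le y<y'\le\bar v$, $x\in X(y)$ and $x'\in X(y')$, so that $x\le x'\le\bar x$. I claim that
\begin{equation}\label{eq:ind}
y[1-\psi(x)]\le y'[1-\psi(x')].
\end{equation}
This is immediate if $x=x'$. Otherwise, by optimality of $x$ and the mean value theorem, there are points $t\in(x,x')$ arbitrarily close to $x$ with $c'(t)\ge y\psi'(t)$. At these points,
\[
y[1-\psi(t)]\le\frac1{h(t)}\le\frac1{h(x')}=y'[1-\psi(x')].
\]
Letting $t\downarrow x$ proves \eqref{eq:ind}, with strict inequality if $h$ is strictly decreasing. Setting $y=vQ$ and $y'=vQ'$ gives $Q\sigma^+(vQ)\le Q'\sigma^-(vQ')$ for $v>0$. The same inequality is obvious for $v=0$. Integrating yields \eqref{M}.

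Conversely, suppose \eqref{M} holds when $F$ is a point mass at $\bar v$. Since $S$ is single-valued and $\psi$ is strictly increasing, $X(y)$ is a singleton $x(y)$ for $y\le\bar v$. By Lemma \ref{lem:br}, $x(\cdot)$ increases continuously from $0$ to $\bar x$. So any $0<x<x'\le\bar x$ are optimal at some stakes $y<y'\le\bar v$. Condition \eqref{M} gives \eqref{eq:ind}, which by Lemma \ref{lem:br}(iii) says $1/h(x)\le1/h(x')$.

\medskip\noindent\emph{Part (c).} Suppose $F(v)/v$ is decreasing on $(0,\bar v]$, and hence on $(0,\infty)$. Then $F$ has no atom except possibly at zero. The functions $\sigma^+$ and $\sigma^-$ differ at no more than countably many points, all positive, so $S$ is single-valued. For $0\le t<1-\psi(0)$, the set $\{y\ge0:\sigma^+(y)>t\}$ is an interval containing zero. Let $b_t\in[0,\infty]$ be its right endpoint. For $t\ge1-\psi(0)$ the set is empty. By Fubini's theorem, for $Q>0$,
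\[
QS(Q)=Q\int_0^1\Pr\big(\sigma^+(vQ)>t\big)\,dt=\int_0^{1-\psi(0)}QF(b_t/Q)\,dt .
\]
If $0<b_t<\infty$, the integrand equals $b_tF(w)/w$ at $w=b_t/Q$, which is increasing in $Q$. If $b_t$ is $0$ or $\infty$, the integrand is a nonnegative multiple of $Q$. Hence \eqref{M} holds.

Conversely, suppose $F(a)/a<F(b)/b$ with $0<a<b\le\bar v$. Let $c(x)=x$ and $\psi(x)=\mathbf 1\{x\ge a\}$. Then $\sigma^+(y)=\mathbf 1\{y\le a\}$, so $F(a/Q)\in S(Q)$ for $Q>0$. Taking $Q=a/b$ and $Q'=1$ violates \eqref{M}, because $(a/b)F(b)>F(a)$.\qed

\subsection*{Proof of Proposition \ref{prop:hard}.}

As $\psi'/c'$ is strictly decreasing, the optimal effort $x(y)$ is unique. By Lemma \ref{lem:br} it is increasing and continuous. Write $\sigma(y)=1-\psi(x(y))$ and $U(Q)=QS(Q)$. Then $U$ is continuous and $\pi=1-U(Q)$.

\medskip\noindent\emph{Part (a).} The continuous function $\varphi(y)=y\sigma(y)$ equals $y[1-\psi(0)]$ as long as $x(y)=0$, and $1/h(x(y))$ afterwards. By the assumption on $h$, it is single-peaked on $[0,\bar v]$. Let $a(z)=\varphi(e^z)$ for $z\le\log\bar v$, and $a(z)=0$ otherwise. This function is single-peaked, bounded and integrable. If $f$ is the density of $\log v$, then for $t\le0$,
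\[
U(e^t)=\int a(t+w)\,e^{-w}f(w)\,dw .
\]
For every $K$, the function $f_K(w)=e^{-w}f(w)\mathbf 1\{w\ge-K\}$ is log-concave and integrable, and so is its reflection. By \citet{ibragimov}, the convolution of a unimodal density with a log-concave density is unimodal. Hence the continuous function $t\mapsto\int a(t+w)f_K(w)\,dw$ is quasi-concave. For $t\le0$ it converges monotonically to $U(e^t)$ as $K\to\infty$, and quasi-concavity is preserved by pointwise limits. So $U$ is quasi-concave on $[0,1]$. Let $Q^*$ be a maximiser. Then $U$ is increasing below $Q^*$ and decreasing above it, and the claim follows from $\tilde Q\le Q$.

\medskip\noindent\emph{Part (b).} Let $y_0=c'(0)/\psi'(0)$ and $Q_0=y_0/v^*\in(0,1)$. Effort is zero for $y\le y_0$, and solves $c'(x)/\psi'(x)=y$ for $y>y_0$. The derivative of $c'/\psi'$ is bounded away from zero on $[0,\bar x]$. So $\sigma$ is Lipschitz on $[0,\bar v]$, with some constant $\ell$. For $Q<Q'$, only voters with $vQ'>y_0$ change their effort. Therefore
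\begin{align*}
U(Q')-U(Q)&=(Q'-Q)S(Q')-Q\,[S(Q)-S(Q')]\\
&\ge(Q'-Q)\big[S(Q')-\ell\bar v\Pr(v>y_0/Q')\big].
\end{align*}
The last bracket is decreasing in $Q'$. Since $F$ has no atom at $v^*$, it tends to $1-\psi(0)>0$ as $Q'\downarrow Q_0$. Hence $U$ is strictly increasing on $[0,Q_1]$ for some $Q_1\in(Q_0,1]$.

A positive mass of voters search at $Q_1$, so $S(Q_1)<1$. Choose $N$ and $\varepsilon>0$ with $\varepsilon+S(Q_1)^N\le Q_1$, and let $\sum_{n<N}p_n\le\varepsilon$. If the equilibrium had $Q>Q_1$, then $Q=g(S(Q))\le g(S(Q_1))\le Q_1$, a contradiction. So $\tilde Q\le Q\le Q_1$, and $\tilde\pi\ge\pi$.\qed

\subsection*{Proof of Proposition \ref{prop:net}.}

\emph{Uniqueness.} The argument is a monotonicity argument in the style of \citet{rosen}, applied after taking logarithms. Under \eqref{M}, $z_i=-\log s_i$ is finite. Write $z(C)=\sum_{j\in C}z_j$ and $u_i=1-\pi_i=\E\,e^{-z(C_i)}$. Let $z$ and $z'$ be two equilibria of the same network. If $z_i>z_i'$, then $Q_i>Q_i'$, and so $u_i\ge u_i'$ by \eqref{M}. The case $z_i<z_i'$ is symmetric. Hence
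\[
0\le\sum_i(z_i-z_i')(u_i-u_i')
=\E\sum_{C}\big[z(C)-z'(C)\big]\big[e^{-z(C)}-e^{-z'(C)}\big],
\]
where the last sum runs over the realised clusters. Each of its terms is strictly negative unless $z(C)=z'(C)$. So $z(C)=z'(C)$ for every cluster that occurs with positive probability, and $u=u'$.

\medskip\noindent\emph{The bounds.} Let $m$ denote the minimum in (a) or in (b), as appropriate. Let $T=\{j:\tilde s_j>s_j\}$ be the set of voters who succeed less often after the change. Each $j\in T$ is active under $r$, since $s_j<\tilde s_j\le1-\psi_j(0)$. By Lemma \ref{lem:eq}, each $j\in T$ also has $\tilde Q_j\le Q_j$. Hence $\tilde\pi_j\ge1-\tilde Q_j\ge1-Q_j$, and under \eqref{M} we have $\tilde\pi_j\ge\pi_j$. In both cases,
\begin{equation}\label{eq:T}
\tilde\pi_j\ge m\quad\text{for all }j\in T.
\end{equation}

Represent the fact by an extra vertex $b$, the usual ghost vertex of percolation theory. Let edge $ij$ be open with probability $\tilde r_{ij}$, and edge $jb$ with probability $1-\tilde s_j$, all independently. A voter is connected to $b$ exactly when some member of her cluster has an open edge to $b$. So $\Pr(j\lra b)=\tilde\pi_j$. Put $A=T\cup\{b\}$. By \eqref{eq:T}, $\min_{a\in A}\Pr(a\lra b)\ge m$.

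Next, couple the two equilibria so that every link that works under $r$ is open, and every $j\notin T$ who succeeds under $r$ has an open edge to $b$. This is possible because $\tilde r\ge r$, and $\tilde s_j\le s_j$ for $j\notin T$. If $i$ is informed under $r$, she has an open path to some $j$ who succeeded under $r$. Either $j\in T$, or the edge $jb$ is open. Thus $\Pr(i\lra A)\ge\pi_i$. By \eqref{KN}, $\tilde\pi_i=\Pr(i\lra b)\ge m\pi_i$.\qed

\subsection*{Proof of Proposition \ref{prop:tight}.}

Call a voter \emph{passive} if $v=0$. She has $S\equiv1-\psi(0)$, satisfies \eqref{M}, and is never active. Unless stated otherwise, passive voters have $\psi(0)=0$.

Parts (a), (b) and (d) share a construction. Attach to a voter $a$ a set of $d$ identical \emph{outsiders} with threshold $q$. Each has a single link, to $a$, which works with probability $\rho\in(0,1-q)$. An outsider has $Q_j\ge1-\rho>q$, and so $s_j\le S(1-\rho)<1$. Let $\delta=1-\rho[1-S(1-\rho)]<1$. In any equilibrium,
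\begin{equation}\label{eq:gadget}
\begin{gathered}
\Pr(a\text{ has a working link to a successful outsider})\ge1-\delta^d,\\
\pi_j\ge\rho(1-\delta^{d-1})\quad\text{for each outsider }j.
\end{gathered}
\end{equation}

\noindent\emph{Part (a).} Take a hub $H$ with $d$ outsiders, and with $d^2$ followers whose links to $H$ always work. All have the given technology and $F$. By \eqref{eq:gadget}, the hub and the followers are informed with probability at least $1-\delta^d$. So the average of $\pi_i$ tends to one as $d\to\infty$.

Now make the outsiders' links certain. All voters then share the same $\tilde\pi$. Some voter $j$ has $\tilde Q_j>q$: otherwise every $\tilde s_j$ would equal one, and so would every $\tilde Q_j$. By \eqref{M}, $1-\tilde\pi=\tilde Q_jS(\tilde Q_j)\ge qS(q)=q$.

\medskip\noindent\emph{Part (b).} Use the networks of (a) with $q=1-\beta$. In both, attach a passive voter $i$ to $H$ with probability $\alpha$. This changes no other voter's incentives. Hence $\pi_i=\alpha\pi_H$, $\tilde\pi_i=\alpha\tilde\pi_H\le\alpha\beta$, and $m\ge\rho(1-\delta^{d-1})$. Let $\rho\uparrow\beta$, and let $d$ grow fast enough that $\delta^{d-1}\to0$. Then $\pi_i\to\alpha$ and $\liminf m\ge\beta$. By Proposition \ref{prop:net}, $m\pi_i\le\tilde\pi_i\le\alpha\beta$. So $m\to\beta$ and $\tilde\pi_i\to\alpha\beta$.

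\medskip\noindent\emph{Part (c).} Suppose the clusters under $r$ are deterministic, and let $C$ be one of them. Its members are uninformed with probability $u=\prod_{j\in C}s_j$. Under $\tilde r$ they are still connected almost surely, so they are uninformed with a common probability $\tilde u\le\prod_{j\in C}\tilde s_j$. If $\tilde u>u$, then \eqref{M} gives $\tilde Q_j>Q_j$, and hence $\tilde s_j\le s_j$, for all $j\in C$. This implies $\tilde u\le u$, a contradiction.

If the clusters are not deterministic, then $\tau=\Pr(j\in C_i)\in(0,1)$ for some $i$ and $j$. Let $j$ have threshold $1/2$, and let all others be passive, with $\psi_i(0)=1/2$. Then $Q_j=1-\tau/2>1/2$, so $s_j<1$ and $\pi_i>1/2$. After $r_{ij}$ is raised to one, $\tilde Q_j=1/2$. Hence $\tilde s_j=1$ and $\tilde\pi_i=1/2<\pi_i$.

\medskip\noindent\emph{Part (d).} Take a graph and $o,b,A$ as in \eqref{KN}. Let $\gamma=\min_{a\in A}\Pr(a\lra b)$, and assume $\gamma>0$, since otherwise there is nothing to prove. Make every vertex a passive voter, with $\psi_b(0)=1/2$. To each $a\in A$ attach $d$ outsiders with threshold $q=1-\gamma/2$ and link probability $\rho\in(0,\gamma/2)$. Only outsiders can be active, so \eqref{eq:gadget} gives
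\[
m\ge\rho(1-\delta^{d-1}),\qquad \pi_o\ge\Pr(o\lra A)-|A|\,\delta^d .
\]
Now make the outsiders' links certain. Zero effort by everyone is an equilibrium, because an outsider attached to $a$ then has $\tilde Q_j=1-\Pr(a\lra b)/2\le q$. In this equilibrium $\tilde\pi_o=\Pr(o\lra b)/2$. Apply \eqref{eq:bound} to $o$, let $d\to\infty$, and then let $\rho\uparrow\gamma/2$. This gives $\Pr(o\lra b)\ge\gamma\Pr(o\lra A)$, which is \eqref{KN}.\qed

\end{document}
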